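\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{\sc Weak regular splittings of M-matrices with almost linear cost per step, and acceleration of proper splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comparison theorems tell which of two weak regular splittings or multisplittings converges faster. They do not tell how fast a splitting of this class can be for a given amount of work. We prove that, for $0<\eps\le 1/2$, every nonsingular M-matrix $A$ with $s\ge2$ non-zero entries has a weak regular splitting $A=U-V$ with $\rho(U^{-1}V)\le\eps$ such that $U^{-1}$ can be applied to a vector by
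\[
s\,\exp\Big(O\big(\sqrt{\log s\,\log\log(s/\eps)}\,\big)\Big)
\]
additions and multiplications by non-negative constants. This is $s^{1+o(1)}$ whenever $\log(1/\eps)=s^{o(1)}$. Symmetry is not assumed, and the bound depends neither on the graph nor on the condition number of $A$. The work of precomputing the constants is not counted. The proof constructs a two-stage overlapping multisplitting with a small non-negative coarse correction. We then show that a proper weak regular splitting of a semimonotone rectangular matrix, however slow, can be replaced by one with convergence factor at most $\eps$, at a similar overhead over its subtraction-free cost.
\end{abstract}

\begin{keyword}
Non-negativity; M-matrix; Weak regular splitting; Proper splitting; Multisplittings; Subtraction-free computation.

{\it AMS subject classifications:} 65F10, 15A09, 15B48, 65Y20
\end{keyword}
\end{frontmatter}

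\section{Introduction}

This article concerns the iterative solution of a large sparse system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n}.
\end{equation}
Its least squares solution of minimum norm is $A^\dagger b$, where $A^\dagger$ is the Moore--Penrose inverse. Berman and Plemmons \cite{bp} call a splitting $A=U-V$ {\it proper} if $U$ has the same range and null space as $A$, and they attach to it the scheme
\begin{equation}\label{scheme}
x^{i+1}=U^\dagger Vx^i+U^\dagger b,\qquad i=0,1,2,\ldots.
\end{equation}
When $x^0=0$, this can be written as $x^{i+1}=x^i+U^\dagger(b-Ax^i)$. One step therefore needs one residual and one application of $U^\dagger$.

A proper splitting with $U^\dagger\ge0$ is called\\
(i) {\it regular} if $V\ge0$,\\
(ii) {\it weak regular} (of type I) if $U^\dagger V\ge0$,\\
(iii) {\it weak regular of type II} if $VU^\dagger\ge0$.\\
The word ``proper'' is dropped for nonsingular matrices. These sign conditions have strong consequences. If $A$ is {\it semimonotone}, that is, $A^\dagger\ge0$, every proper weak regular splitting converges. For $b\ge0$ and $x^0=0$ its iterates increase to the solution, and convergence survives asynchronous updating \cite{cm}.

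Such splittings can also be combined. A {\it proper weak regular multisplitting} $(U_l,V_l,E_l)_{l=1}^p$ consists of proper weak regular splittings $A=U_l-V_l$ and diagonal $n\times n$ matrices $E_l\ge0$ with sum $I$. It gives the scheme
\begin{equation}\label{multi}
x^{i+1}=Hx^i+Gb,\qquad H=\sum_{l=1}^pE_lU_l^\dagger V_l,\quad G=\sum_{l=1}^pE_lU_l^\dagger .
\end{equation}
O'Leary and White \cite{ow} introduced this scheme for nonsingular matrices, and Climent and Perea \cite{cp} carried it over to rectangular ones. Comparison theorems for it are due to Neumann and Plemmons \cite{np} and Elsner \cite{elsner} in the nonsingular case, and to Giri and Mishra \cite{gm} in the rectangular case. Incomplete factorizations \cite{mv}, two-stage methods with overlap \cite{js} and algebraic Schwarz methods \cite{bfns,fs} for M-matrices belong to the same theory.

The stated purpose of \cite{gm} is to reach a faster scheme when a matrix has many splittings. A comparison theorem, however, only ranks the splittings that are given, and all of them may have spectral radius close to $1$. The choice $U=A$ has spectral radius $0$, but its single step is the original problem. The underlying question is thus the following.

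\begin{quote}
{\it Can a weak regular splitting be both cheap to apply and rapidly convergent, or is slow convergence the price of the sign conditions?}
\end{quote}

We show that, for M-matrices, the sign conditions cost at most a subpolynomial factor per step. For $s\ge2$ and $0<\eps\le1/2$, put
\[
\Psi(s,\eps)=\exp\sqrt{\log s\,\log\log(s/\eps)} .
\]
Theorem \ref{main} states that every nonsingular M-matrix with at most $s$ non-zero entries has a weak regular splitting with $\rho(U^{-1}V)\le\eps$ for which $U^{-1}$ is applied in $s\,\Psi(s,\eps)^{O(1)}$ operations, none of them a subtraction. The bound is $s^{1+o(1)}$ even for $\eps=\exp(-s^{o(1)})$, so a single step is already a subtraction-free solver of high accuracy. Theorem \ref{rect} treats a semimonotone rectangular matrix that has a proper weak regular splitting of subtraction-free cost $S$. It produces another one, with convergence factor at most $\eps$, whose Moore--Penrose inverse is applied in $S\,\Psi(S,\eps)^{O(1)}$ operations. Both theorems bound the cost of {\it using} the splitting. We do not claim that it can be {\it found} in almost linear time.

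The closest earlier results are of three kinds.

First, Gaussian elimination on an M-matrix leads to subtraction-free triangular solves (see \cite{gth} for the value of avoiding subtractions). These cost $O(n\log n)$ on planar graphs \cite{lrt} and $O(n^2)$ in general. For arbitrary sparse M-matrices we know of no earlier bound $O(n^{2-c})$, with $c>0$ and independent of the entries, for a weak regular splitting with spectral radius at most $1/2$.

Second, there are nearly linear time solvers for symmetric diagonally dominant matrices \cite{st,ps} and Eulerian Laplacians \cite{cohen}, and, with polylogarithmic dependence on a condition number, for M-matrices \cite{ajss}. Farfan, Ghadiri and Yang \cite{fgy} obtain entrywise accuracy in almost linear time for symmetric diagonally dominant M-matrices with integer entries. Their method uses an overlapping cover defined by the entries of the inverse, and it adapts to the right-hand side. All these results include the set-up time, which ours does not. On the other hand, they rely on subtractions to reach high accuracy, and they do not provide a non-negative iteration matrix.

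Third, Haeupler, Jiang and Saranurak \cite{hjs} replace a directed graph by an acyclic graph of almost linear size that approximates its distances or its maximum flows. A subtraction-free computation is a non-negatively weighted acyclic graph, so Theorem \ref{main} may be read as a result of the same kind for the inverse of an M-matrix.

Our proof uses several known ideas. The alternative between small sets that trap a random walk and an operator of low effective rank goes back to Arora, Barak and Steurer \cite{abs}, for undirected graphs. We also use entropy as a potential for random walks (compare \cite{kv}), the label and threshold pairs of Kleinberg and Tardos \cite{kt}, and the greedy covering argument of Chv\'atal \cite{chvatal}.

The article is arranged as follows. Section 2 fixes the notation and the measure of cost. Section 3 constructs a two-stage multisplitting with small blocks and little overlap. Section 4 adds a non-negative coarse correction and proves the main theorem by recursion. Section 5 deals with rectangular matrices, and Section 6 contains the conclusions.

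\section{Preliminaries}

Inequalities between matrices or vectors are entrywise, and $e$ is the vector of ones. We write $\|X\|$ for the maximum absolute row sum of $X$, $\nnz(X)$ for the number of its non-zero entries, and $X[\Omega]$ for its principal submatrix on an index set $\Omega$. For a vector $v>0$, let $\|X\|_v=\|\diag(v)^{-1}X\diag(v)\|$, so that $\rho(X)\le\|X\|_v$. Logarithms are natural unless a base is shown, and all implied constants are absolute. In Sections 3 and 4, the letters $x,y,z$ denote indices.

We shall need the following known results.

\begin{thm}\textnormal{(Theorem 1 and Corollary 4, \cite{bp})}\label{bpthm}\\
If $A=U-V$ is a proper splitting, then $I-U^\dagger V$ is nonsingular and $A^\dagger=(I-U^\dagger V)^{-1}U^\dagger$. If the splitting is also weak regular, then $\rho(U^\dagger V)<1$ if and only if $A^\dagger\ge0$.
\end{thm}

\begin{thm}\textnormal{(Theorem 5.5 and its proof, \cite{gm})}\label{gmthm}\\
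Let $H$ and $G$ be given by (\ref{multi}) for a proper weak regular multisplitting of a semimonotone matrix $A$ of full column rank. Then $A$ has a proper weak regular splitting $A=U-V$ with $U^\dagger=G$ and $U^\dagger V=H$.
\end{thm}

The hypothesis in \cite{gm} is that the range of each $E_l$ lies in the range of $A^T$. Since $\sum_lE_l=I$, this is the same as full column rank.

\begin{lem}\textnormal{(Carath\'eodory's theorem for cones; Section 17, \cite{rock})}\label{cara}\\
Let $\mathcal F$ be a subspace of $\R^n$ and let $\mu\ge0$ be a vector. There is a vector $\mu'\ge0$ with at most $\dim\mathcal F$ non-zero entries such that $f^T\mu'=f^T\mu$ for all $f\in\mathcal F$.
\end{lem}

A {\it nonsingular M-matrix} is a square matrix with non-positive off-diagonal entries and a non-negative inverse. Its diagonal entries are positive. We call it {\it dominant} if, in addition, $Ae\ge0$.

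\begin{thm}\textnormal{(Theorem 2.5.4, \cite{hj})}\label{mono}\\
If $A$ is a nonsingular M-matrix and $A'\ge A$ has non-positive off-diagonal entries, then $A'$ is a nonsingular M-matrix and $(A')^{-1}\le A^{-1}$.
\end{thm}

Setting to zero the entries that link $\Omega$ with its complement gives
\begin{equation}\label{sub}
0\le (A[\Omega])^{-1}\le A^{-1}[\Omega].
\end{equation}
If $A$ is dominant and $D\ge0$ is diagonal, then $(A+D)[\Omega]$ is again dominant.

We next make the measure of cost precise.

\begin{dfn}
A {\it subtraction-free program} starts with registers holding $0$ and the components of an input vector $b$. Each instruction creates a new register $\alpha r+\alpha' r'$, where $r,r'$ are earlier registers and $\alpha,\alpha'\ge0$ are real constants independent of $b$. The program {\it evaluates} a matrix $X$ if, for every $b$, each component of $Xb$ is found in a prescribed register. Its {\it length} is the number of instructions, and its {\it depth} is the length of the longest chain of dependent instructions. For $X\ge0$, $\cost(X)$ is the least length of a program that evaluates $X$.
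\end{dfn}

A matrix $X\ge0$ with $n$ columns is evaluated in length at most $\nnz(X)$ and depth $O(\log 2n)$. Lengths add under matrix products. They also add under sums, with one more instruction per row. Selecting components is free. Running a program backwards shows that
\begin{equation}\label{transpose}
\cost(X^T)\le2\cost(X)+(\text{number of rows of }X).
\end{equation}

\begin{dfn}
An {\it $\eps$-inverse} of a dominant M-matrix $A$ is a matrix $Z\ge0$ such that $I-ZA\ge0$ and $\|I-ZA\|\le\eps$.
\end{dfn}

Such a matrix satisfies $Z\le A^{-1}$, because $A^{-1}-Z=(I-ZA)A^{-1}$. If $\eps<1$, then $Z$ is nonsingular, and $U=Z^{-1}$ defines a weak regular splitting with iteration matrix $I-ZA$.

\section{Two-stage multisplittings of M-matrices}

Throughout this section, $A=(a_{xy})$ is a dominant M-matrix of order $n$ with exactly $s$ non-zero entries. Let $w_x$ be the number of non-zero entries in row $x$, and put $w(\Omega)=\sum_{x\in\Omega}w_x$. We begin by describing the multisplittings to be used.

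\begin{dfn}\label{block}
A {\it block multisplitting} of $A$ is a finite family $(\Omega_l,D_l,E_l)$. Here the {\it block} $\Omega_l$ is a non-empty set of indices, $D_l\ge0$ is diagonal, $E_l$ is a diagonal $0$--$1$ matrix vanishing outside $\Omega_l$, and $\sum_lE_l=I$. It is {\it unshifted} if every $D_l$ is zero. With $R_l$ the restriction to $\Omega_l$, put
\[
M_l=(A+D_l)[\Omega_l],\qquad N_l=M_lR_l-R_lA\ge0,\qquad H=\sum_lE_lR_l^TM_l^{-1}N_l .
\]
We call the $M_l$ the {\it block matrices} and $H$ the {\it iteration matrix}.
\end{dfn}

This is the scheme (\ref{multi}) for the regular splittings in which $U_l$ agrees with $M_l$ on $\Omega_l\times\Omega_l$ and with the diagonal part of $A$ elsewhere. We have $H\ge0$ and $He=e-GAe\le e$.

The first lemma supplies a sequence of diagonal shifts. Only $O(\log n)$ of them will be needed, whatever the entries of $A$. This is why no condition number appears later.

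\begin{lem}\label{shifts}
Let $D_0$ be the diagonal part of $A$. There are diagonal matrices $D_0\ge D_1\ge\cdots$ with positive diagonals such that $K_i=(A+D_i)^{-1}D_i$ satisfies
\[
0\le K_i\le2^{-i}ee^T,\qquad K_ie\le e,\qquad K_{i+1}\ge\tfrac14K_i\qquad(i\ge0).
\]
\end{lem}

\begin{proof}
For $D=\diag(d_1,\ldots,d_n)$ with all $d_y>0$, put $\Gamma=(A+D)^{-1}$ and $K=\Gamma D$. Then $K\ge0$ and $Ke=e-\Gamma Ae\le e$. By (\ref{sub}), $\Gamma_{yy}\ge1/(a_{yy}+d_y)$.

Fix $y$, and let $\Omega$ be the complement of $\{y\}$. The vector $\eta=(K_{xy}/K_{yy})_{x\in\Omega}$ solves
\[
(A+D)[\Omega]\,\eta=(-a_{xy})_{x\in\Omega}.
\]
The right side lies between $0$ and $(A+D)[\Omega]e$. Hence $0\le\eta\le e$. By Theorem \ref{mono}, $\eta$ does not decrease when $D$ decreases. It therefore suffices to find a non-increasing sequence $D_i$ with
\begin{equation}\label{diagK}
2^{-i-1}\le(K_i)_{yy}\le2^{-i}\qquad\text{for all }y.
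\end{equation}

This holds for $i=0$. Given $D_i$, start from $D=D_i$ and, as long as some $y$ has $K_{yy}>2^{-i-1}$, halve $d_y$ for one such $y$. No entry of $\Gamma$ decreases in this step. So $K_{yy}=d_y\Gamma_{yy}$ stays above $2^{-i-2}$, and no other diagonal entry of $K$ decreases. The process ends because $K_{yy}\le d_y(A^{-1})_{yy}$. Its result $D_{i+1}$ satisfies (\ref{diagK}) for $i+1$.
\end{proof}

The next lemma is the main step. Suppose that each row of $K$ indexed by a set $W$ has some of its mass in entries much larger than the average of their columns. Then the shifted system on $W$ can be solved in few sweeps over small blocks.

\begin{lem}\label{cover}
Let $D$ be diagonal with positive diagonal, and suppose that all entries of $K=(A+D)^{-1}D$ are at most $1/2$. Let $k\ge1$ and $\gamma>0$. Let a vector $\nu$ and a non-empty index set $W$ satisfy
\[
\nu_y\ge\frac{16k}{s}\sum_xw_xK_{xy}\quad\text{for all }y,\qquad
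\sum_{y:\,K_{xy}>\nu_y/4}K_{xy}\ge\gamma\quad\text{for all }x\in W.
\]
Then $(A+D)[W]$ has an unshifted block multisplitting whose blocks $\Omega_l$ and iteration matrix $J$ satisfy
\[
w(\Omega_l)\le\frac sk,\qquad\sum_lw(\Omega_l)\le\frac{8s(1+\log n)}{\gamma},\qquad
\|J^t\|\le\frac{28(1+\log n)}{\gamma t}\quad(t\ge1).
\]
\end{lem}

\begin{proof}
{\it Step 1: a potential.} Add absorbing states $\bar1,\ldots,\bar n$ and $\partial$ to the indices $1,\ldots,n$. Let $(X_t)$ be the Markov chain that moves from an index $x$ to an index $z\ne x$, to $\bar x$ and to $\partial$ with the respective probabilities
\[
\frac{-a_{xz}}{a_{xx}+d_x},\qquad\frac{d_x}{a_{xx}+d_x},\qquad\frac{(Ae)_x}{a_{xx}+d_x}.
\]
It is absorbed almost surely, since the Jacobi splitting of $A+D$ converges. The equation $(A+D)K=D$ says that $K_{xy}$ is the probability of absorption at $\bar y$ from $x$. Put $K_{\bar xy}=1$ if $x=y$, $K_{\bar xy}=0$ otherwise, and $K_{\partial y}=0$. Then $K_{X_ty}$ is a bounded martingale for each $y$. For any state $\xi$, define
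\[
\Phi(\xi)=-\sum_yK_{\xi y}\log K_{\xi y},
\]
with $0\log0=0$. As $Ke\le e$, we have $0\le\Phi\le1+\log n$.

Start the chain at a fixed $x\in W$, and let $g(u)=u\log u-u+1$. This function is convex and non-negative. For an almost surely finite stopping time $\tau$, optional stopping gives
\begin{equation}\label{drop}
\Phi(x)-\E\,\Phi(X_\tau)=\sum_{z:\,K_{xz}>0}K_{xz}\;\E\,g\!\left(\frac{K_{X_\tau z}}{K_{xz}}\right).
\end{equation}
By convexity, no term on the right decreases when $\tau$ is replaced by a later stopping time.

{\it Step 2: most columns force a drop of the potential.} For $y$ with $K_{xy}>0$, let $\tau_y$ be the first time at which the chain is absorbed or $K_{X_ty}\le K_{xy}/2$. At that time the ratio $K_{X_ty}/K_{xy}$ is at most $1/2$, or else it equals $1/K_{xy}\ge2$. In both cases the value of $g$ at this ratio is at least $1/7$. Put $\Delta_y=\Phi(x)-\E\,\Phi(X_{\tau_y})$. Evaluating the term $z$ of (\ref{drop}) at the earlier time $\min(\tau_y,\tau_z)$, we get
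\[
\Delta_y\ge\frac17\sum_{z:\,K_{xz}>0}K_{xz}\Pr(\tau_z\le\tau_y).
\]
Let $B_x$ be the set of $y$ with $K_{xy}>0$ and $\Delta_y<\gamma/28$, and let $\beta=\sum_{y\in B_x}K_{xy}$. Since $\Pr(\tau_z\le\tau_y)+\Pr(\tau_y\le\tau_z)\ge1$,
\[
\frac{\gamma\beta}{28}\ge\sum_{y\in B_x}K_{xy}\Delta_y\ge\frac17\sum_{y,z\in B_x}K_{xy}K_{xz}\Pr(\tau_z\le\tau_y)\ge\frac{\beta^2}{14}.
\]
Thus $\beta\le\gamma/2$.

{\it Step 3: the blocks.} For an index $y$ and $0<\theta\le1$, put
\[
\Omega(y,\theta)=\{z\in W: K_{zy}\ge\theta\}.
\]
Say that the pair $(y,\theta)$ {\it serves} $x\in W$ if
\[
K_{xy}>\nu_y/4,\qquad y\notin B_x,\qquad K_{xy}/4\le\theta\le K_{xy}/2 .
\]
In that case $x\in\Omega(y,\theta)$ and $\theta>\nu_y/16$, so that
\[
w(\Omega(y,\theta))\le\frac1\theta\sum_zw_zK_{zy}\le\frac{s\nu_y}{16k\theta}\le\frac sk .
\]
Give the pairs the product of counting measure and Lebesgue measure. By Step 2, the pairs serving a given $x\in W$ have measure at least $(\gamma-\gamma/2)/4=\gamma/8$. The integral of $w(\Omega(y,\theta))$ over all pairs is $\sum_{z\in W}w_z\sum_yK_{zy}\le s$.

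Consequently, given any $u\ge1$ elements of $W$, some pair serves $j\ge1$ of them and has $w(\Omega(y,\theta))\le8sj/(\gamma u)$. Apply this repeatedly to the elements not yet served. At the $l$-th step, take $\Omega(y,\theta)$ as $\Omega_l$, and let $E_l$ select the newly served elements. The fractions $j/u$ sum to at most $1+\frac12+\cdots+\frac1n\le1+\log n$. This proves the two bounds on the blocks.

{\it Step 4: convergence.} Let $E_l$ select $x$, and let $(y,\theta)$ be the pair chosen at step $l$. By Definition \ref{block}, $J_{xz}$ is the probability that the first state outside $\Omega_l$ visited from $x$ is $z\in W$. Let $\sigma$ be the first time at which the chain is absorbed or $K_{X_ty}<\theta$. If the chain leaves $\Omega_l$ at an element of $W$, it does so at time $\sigma$. Moreover $\sigma\ge\tau_y$, because $\theta\le K_{xy}/2$. Regarding $\Phi$ as a vector on $W$, we obtain
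\[
(J\Phi)_x\le\E\,\Phi(X_\sigma)\le\E\,\Phi(X_{\tau_y})\le\Phi(x)-\gamma/28 .
\]
Iterating this inequality and using $Je\le e$ gives
\[
\frac{\gamma t}{28}\,J^te\le\frac{\gamma}{28}\sum_{i<t}J^ie\le\Phi\le(1+\log n)e .\qedhere
\]
\end{proof}

No single shift need suit all rows. We therefore let the weighting matrices of a multisplitting choose a shift for each row.

\begin{thm}\label{twostage}
Let $n\ge2$, $k\ge1$ and $q=\lceil\log_2n\rceil+1$. Then the dominant M-matrix $A$ has a block multisplitting with at most $q$ blocks and the following properties.\\
$(i)$ Each of its block matrices has an unshifted block multisplitting in which every block $\Omega$ is a singleton or has $w(\Omega)\le s/k$, the sum of the $w(\Omega)$ is at most $64q^2s$, and the iteration matrix $J$ satisfies $\|J^{448q^2}\|\le1/2$.\\
$(ii)$ Its iteration matrix is a sum $H=H'+H''$ of non-negative matrices with
\[
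H'\le e\nu^T,\qquad\|(H'')^q\|\le1/2,
\]
for some vector $\nu>0$ with $e^T\nu\le16kq$.
\end{thm}

\begin{proof}
Take $D_i$ and $K_i$ from Lemma \ref{shifts}, and put
\[
\nu_y=\frac1n+\frac{16k}{s}\sum_{i=1}^{q-1}\sum_xw_x(K_i)_{xy},\qquad
u_i(x)=\sum_{y:\,(K_i)_{xy}>\nu_y}(K_i)_{xy}.
\]
Then $e^T\nu\le1+16k(q-1)\le16kq$. The entries of $K_{q-1}$ are at most $1/n$, so $u_{q-1}(x)=0$. Define the {\it level} $\ell(x)\in\{0,\ldots,q-1\}$ as the least $i$ with $u_i(x)\le1/(2q)$. Let $W_i=\{x:\ell(x)\ge i\}$, and let $E_i$ select the indices of level exactly $i$. The multisplitting consists of the triples $(W_i,D_i,E_i)$ with $E_i\ne0$. Its block matrices are $M_i=(A+D_i)[W_i]$.

$(i)$ For $M_0=A+D_0$, use singletons. Dominance gives $\|J\|\le1/2$. Now let $i\ge1$. Every $x\in W_i$ has $u_{i-1}(x)>1/(2q)$. Since $K_i\ge K_{i-1}/4$, this gives
\[
\sum_{y:\,(K_i)_{xy}>\nu_y/4}(K_i)_{xy}\ge\frac1{8q}.
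\]
So Lemma \ref{cover} applies to $D_i$ and $W_i$ with $\gamma=1/(8q)$. The claim follows from $1+\log n\le q$.

$(ii)$ Let $H'$ keep the entries of $H$ with $H_{xy}\le\nu_y$, and let $H''$ keep the others. Write $H''=H_1+H_2$, where $H_1$ keeps the entries with $\ell(y)\ge\ell(x)$ and $H_2$ those with $\ell(y)<\ell(x)$. Then $H_2^q=0$. If $\ell(y)\ge\ell(x)=i$, then by (\ref{sub}),
\[
H_{xy}=(M_i^{-1})_{xy}(D_i)_{yy}\le(K_i)_{xy}.
\]
Hence row $x$ of $H_1$ has sum at most $u_i(x)\le1/(2q)$. Finally,
\[
(H'')^q=\sum_{j=0}^{q-1}H_2^jH_1(H'')^{q-1-j},
\]
and each of these $q$ terms has norm at most $1/(2q)$.
\end{proof}

\section{Weak regular splittings of almost linear cost}

The spectral radius of the matrix $H$ in Theorem \ref{twostage} may still be close to $1$. The aim of this section is to remove the slowly convergent part by a coarse correction. To preserve weak regularity, we must approximate a power of $H$ {\it from below} by a product of two thin {\it non-negative} matrices. The following lemma provides such an approximation, with exponentially small error.

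\begin{lem}\label{lowrank}
Let $Q\in\R^{n\times n}$ satisfy $0\le Q\le e\mu^T$ and $Qe\le e$, where $\mu>0$, $e^T\mu\le\beta$ and $\beta\ge1$. For every integer $j\ge1$, there are non-negative $F\in\R^{n\times r}$ and $F'\in\R^{r\times n}$ with $r\le17\beta^2j^2$ such that
\[
FF'\le Q^{2j+4},\qquad\|Q^{2j+4}-FF'\|\le68\beta^4j^22^{-j/3}.
\]
\end{lem}

\begin{proof}
Put $r_0=17\beta^2j^2$, $\sigma=\sqrt\beta\,2^{-j}$ and $\omega=2\sqrt\beta\,2^{-j/3}$, so that $\omega^3=8\beta\sigma$. If $\omega\ge1$, zero factors will do. Assume then that $\omega<1$, whence $\sigma<1$.

{\it Step 1: low rank.} Let $\Theta=\diag(\sqrt{\mu_1},\ldots,\sqrt{\mu_n})$ and $\tilde Q=\Theta Q\Theta^{-1}$. The squared Frobenius norm of $\tilde Q$ is $\sum_{x,y}\mu_xQ_{xy}^2/\mu_y\le\beta$. By the singular value decomposition, $\tilde Q=Q_1+Q_2$, where $Q_1$ has rank at most $4\beta$ and $Q_2$ has spectral norm at most $1/2$. The matrix
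\[
\tilde Q^j-Q_2^j=\sum_{i<j}Q_2^iQ_1\tilde Q^{j-1-i}
\]
has rank at most $4\beta j$. Now $Q^{j+2}=(Q\Theta^{-1})\tilde Q^j(\Theta Q)$. Each row of $Q\Theta^{-1}$ has Euclidean norm at most $1$, and column $y$ of $\Theta Q$ has Euclidean norm at most $\sqrt\beta\,\mu_y$. Put $\xi_{xy}=(Q^{j+2})_{xy}/\mu_y$, which lies in $[0,1]$. It follows that there is a matrix $\xi^0$ of rank at most $4\beta j$ with $|\xi_{xy}-\xi^0_{xy}|\le\sigma$ for all $x,y$.

{\it Step 2: non-negative factors.} As $x$ and $y$ vary, the vectors $(\xi^0_{xz}\xi^0_{zy})_z$ together with $e$ span a space of dimension at most $(4\beta j)^2+1\le r_0$. Apply Lemma \ref{cara} to this space. It gives $\mu'\ge0$ with $r\le r_0$ non-zero entries and $e^T\mu'=e^T\mu$. Put
\[
\zeta_{xy}=\sum_z\xi_{xz}\mu_z\xi_{zy}=\frac{(Q^{2j+4})_{xy}}{\mu_y},\qquad
\zeta'_{xy}=\sum_z\xi_{xz}\mu'_z\xi_{zy}\le\beta .
\]
The two sums would agree if $\xi$ were replaced by $\xi^0$. Since $|\xi_{xz}\xi_{zy}-\xi^0_{xz}\xi^0_{zy}|\le3\sigma$, we get
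\begin{equation}\label{quad}
|\zeta_{xy}-\zeta'_{xy}|\le6\beta\sigma\le\omega^3 .
\end{equation}

{\it Step 3: approximation from below.} For $z$ in the support of $\mu'$, let $f_{xz}=\xi_{xz}\mu'_z$ and $f'_{zy}=\xi_{zy}$, except that every value below $\omega$ is replaced by $0$. The product $\zeta''=ff'$ satisfies
\[
0\le\zeta'_{xy}-\zeta''_{xy}\le(r_0+\beta)\omega .
\]
Each entry of $\zeta''$ is either $0$ or at least $\omega^2$. In the second case, (\ref{quad}) gives $(1-\omega)\zeta''_{xy}\le\zeta'_{xy}-\omega^3\le\zeta_{xy}$. So in both cases
\[
0\le\zeta_{xy}-(1-\omega)\zeta''_{xy}\le\omega^3+(r_0+2\beta)\omega\le2r_0\omega .
\]
Take $F=(1-\omega)f$ and $F'=f'\diag(\mu)$. Then $Q^{2j+4}-FF'$ is non-negative, and its row sums are at most $2r_0\omega\beta\le68\beta^4j^22^{-j/3}$.
\end{proof}

We apply this to any minorant of $H$, since the blocks will be solved only approximately.

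\begin{lem}\label{coarse}
In the setting of Theorem \ref{twostage}, let $k\le s$, $0<\eps\le1/2$ and $\lambda\ge\log(s/\eps)$. There is a positive integer $t=O(\lambda^3)$ with the following property. Whenever $0\le\hat H\le H$, there are non-negative $F\in\R^{n\times r}$ and $F'\in\R^{r\times n}$ with $r=O(k^2\lambda^8)$ such that
\[
FF'\le\hat H^t,\qquad\|\hat H^t-FF'\|\le\eps/2 .
\]
\end{lem}

\begin{proof}
Note that $\lambda>1$ and $q=O(\lambda)$. Let $j=\lceil c\lambda\rceil$ for a large absolute constant $c$, and put $t=qj(2j+4)$. Write $\hat H=\hat H'+\hat H''$ with $0\le\hat H'\le H'$ and $0\le\hat H''\le H''$. Define
\[
Q=\hat H^{qj}-(\hat H'')^{qj}=\sum_{i<qj}(\hat H'')^i\hat H'\hat H^{qj-1-i},\qquad
\mu^T=\nu^T\sum_{i<qj}\hat H^i .
\]
Then $0\le Q\le e\mu^T$, $Qe\le e$ and $\mu\ge\nu>0$. Also $e^T\mu\le\beta$, where $\beta=16kq^2j$. Lemma \ref{lowrank} gives $F$ and $F'$ with $r\le17\beta^2j^2=O(k^2\lambda^8)$ and $FF'\le Q^{2j+4}\le\hat H^t$. Since $\|\hat H^{qj}-Q\|\le2^{-j}$,
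\[
\|\hat H^t-FF'\|\le(2j+4)2^{-j}+68\beta^4j^22^{-j/3}.
\]
As $k\le s\le\exp(\lambda)$, the right side is at most $\exp(-\lambda)\le\eps/2$ when $c$ is large enough.
\end{proof}

The next lemma shows that inexact block solves do not destroy the sign conditions.

\begin{lem}\label{inexact}
Consider a block multisplitting of a dominant M-matrix $A$ of order $n$. Let $Y_l$ be a $\delta$-inverse of $M_l$, evaluated in length $c_l$ and depth at most $d$. For $t\ge1$, put
\[
\hat G=\sum_lE_lR_l^TY_lR_l,\qquad\hat H=\sum_lE_lR_l^TY_lN_l,\qquad Z_t=\sum_{i<t}\hat H^i\hat G .
\]
Then $0\le\hat H\le H$, and $I-Z_tA-\hat H^t$ is non-negative with norm at most $t\delta$. The matrix $Z_t\ge0$ is evaluated in length at most $t\sum_l(c_l+2w(\Omega_l))$ and depth $O(t(d+\log 2n))$.
\end{lem}

\begin{proof}
The first claim follows from $0\le Y_l\le M_l^{-1}$. Since $R_lA+N_l=M_lR_l$, the matrix
\[
\Delta=I-\hat GA-\hat H=\sum_lE_lR_l^T(I-Y_lM_l)R_l
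\]
is non-negative with $\|\Delta\|\le\delta$. The second claim follows from the identity $I-Z_tA-\hat H^t=\sum_{i<t}\hat H^i\Delta$ and from $\|\hat H\|\le1$.

To evaluate $Z_tb$, compute $\hat Gb$ and then perform $t-1$ steps of Horner's rule. The matrices $E_l$ and $R_l$ only select components. The bounds follow from $\nnz(N_l)\le w(\Omega_l)$ and $n\le\sum_lw(\Omega_l)$.
\end{proof}

We can now prove the main result. A vector $v$ as in its statement always exists, for instance $v=A^{-1}e$.

\begin{thm}\label{main}
Let $A$ be a nonsingular M-matrix with at most $s$ non-zero entries, where $s\ge2$. Let $v>0$ satisfy $Av\ge0$, and let $0<\eps\le1/2$. Then $A$ has a weak regular splitting $A=U-V$ with
\[
\rho(U^{-1}V)\le\|U^{-1}V\|_v\le\eps
\]
such that $U^{-1}$ is evaluated by a subtraction-free program of length at most $s\,\Psi(s,\eps)^{O(1)}$ and depth at most $\Psi(s,\eps)^{O(1)}$.
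\end{thm}

\begin{proof}
The matrix $A\diag(v)$ is dominant. If $Z$ is an $\eps$-inverse of it, then $U^{-1}=\diag(v)Z$ gives a weak regular splitting of $A$ with $\|U^{-1}V\|_v\le\eps$. So it is enough to construct $\eps$-inverses of dominant matrices.

For real $s\ge1$, let $\phi(s,\eps)$ be the least number $\phi$ such that every dominant $A$ with $\nnz(A)\le s$ has an $\eps$-inverse evaluated in length at most $\phi\cdot\nnz(A)$ and depth at most $\phi$. Multiplication by the exact inverse shows that $\phi(s,\eps)\le s$. We claim that there is an absolute constant $c_0\ge2$ such that
\begin{equation}\label{rec}
\phi(s,\eps)\le\Lambda\big(\phi(s/k,\eps/\Lambda)+k^2\big),\qquad\Lambda=c_0\lambda^9,
\end{equation}
whenever $2\le k\le s$, $0<\eps\le1/2$ and $\lambda\ge\log(s/\eps)$.

Let $A$ be dominant of order $n$, with $s'\le s$ non-zero entries. If $s'\le k$, the exact inverse meets the bound. Otherwise $n\ge2$. Apply Theorem \ref{twostage}, take $t$ from Lemma \ref{coarse}, and put
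\[
\delta=\frac{\eps}{2t},\qquad t'=448q^2\lceil\log_2(2/\delta)\rceil=O(\lambda^3).
\]
For $c_0$ large enough we have $\Lambda\ge4tt'$, that is, $\eps/\Lambda\le\delta/(2t')$. Write $\phi'=\phi(s/k,\eps/\Lambda)$.

{\it Inner stage.} Fix an outer block matrix $M_i$. Its own block matrices in Theorem \ref{twostage}$(i)$ are dominant and have at most $s/k$ non-zero entries. The one on a block $\Omega$ therefore has an $(\eps/\Lambda)$-inverse of length at most $\phi'w(\Omega)$ and depth at most $\phi'$. Apply Lemma \ref{inexact} to $M_i$ with $t'$ sweeps. Since $\|J^{t'}\|\le\delta/2$ and $t'\eps/\Lambda\le\delta/2$, the result is a $\delta$-inverse $Y_i$ of $M_i$. Its length is at most
\[
64q^2s't'(\phi'+2)=O\big(\lambda^5s'(\phi'+1)\big),
\]
and its depth is $O(\lambda^4(\phi'+1))$.

{\it Outer stage.} Apply Lemma \ref{inexact} to $A$, with the at most $q$ matrices $Y_i$ and with $t$ sweeps. This gives $\hat H$ and $Z_t$, where $Z_t$ has length $O(\lambda^9s'(\phi'+1))$ and depth $O(\lambda^7(\phi'+1))$.

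{\it Coarse correction.} Take $F$ and $F'$ from Lemma \ref{coarse} for this $\hat H$, and set
\[
Z=Z_t+F\,(F'A^{-1})\ge0 .
\]
Then
\[
I-ZA=(I-Z_tA-\hat H^t)+(\hat H^t-FF').
\]
Both terms are non-negative with norm at most $\eps/2$, so $Z$ is an $\eps$-inverse of $A$. The matrix $F'A^{-1}$ is a fixed non-negative $r\times n$ matrix. The correction therefore adds at most $2nr+n=O(s'k^2\lambda^8)$ instructions and $O(\lambda)$ depth. This proves (\ref{rec}).

It remains to solve the recursion. Put $\lambda=\log(s/\eps)$ and $k=\exp\sqrt{\log s\log\Lambda}$. If $\Lambda\ge s$, then $\phi(s,\eps)\le s\le k$. Otherwise $\Lambda\le k\le s$. In each pair $(s/k^i,\eps/\Lambda^i)$ the ratio of the first entry to the second is then at most $s/\eps$, so the same $\lambda$ is admissible for all these pairs. We may thus apply (\ref{rec}) $h=\lfloor\log s/\log k\rfloor$ times, after which the first argument is below $k$. Since $\Lambda^h\le k$,
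\[
\phi(s,\eps)\le\Lambda^hk+k^2(\Lambda+\cdots+\Lambda^h)\le3k^3 .
\]
Finally $\log\Lambda=O(\log\log(s/\eps))$, so $3k^3=\Psi(s,\eps)^{O(1)}$.
\end{proof}

Applying the theorem to $A^T$ and using (\ref{transpose}) gives the same result for the other type.

\begin{cor}
For $A$, $s$ and $\eps$ as in Theorem \ref{main}, there is a weak regular splitting $A=U-V$ of type II with $\rho(U^{-1}V)\le\eps$ and $\cost(U^{-1})\le s\,\Psi(s,\eps)^{O(1)}$.
\end{cor}

Because $\eps$ may be very small, one step can replace the whole iteration. No residual is then formed, and every component of the solution is approximated from below.

\begin{cor}
Take $v=A^{-1}e$ in Theorem \ref{main}. Then, for every $b>0$,
\[
\Big(1-\eps\,\frac{\max_yb_y}{\min_yb_y}\Big)A^{-1}b\;\le\;U^{-1}b\;\le\;A^{-1}b .
\]
\end{cor}

\begin{proof}
Let $T=U^{-1}V\ge0$. We have $A^{-1}b-U^{-1}b=TA^{-1}b$ and $Tv\le\eps v$. The claim follows from $(\min_yb_y)\,v\le A^{-1}b\le(\max_yb_y)\,v$.
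\end{proof}

The example below shows that neither dropping entries of $A$ nor storing a sparse approximate inverse can give Theorem \ref{main}.

\begin{ex}
Let $\mathcal L$ be the Laplacian of a connected unweighted graph on $n\ge2$ vertices, and let $A=\mathcal L+\eta I$. For small $\eta>0$, every entry of $\eta A^{-1}$ is within $1/(4n)$ of $1/n$.

For a regular splitting, $\rho(U^{-1}V)=\rho(A^{-1}V)/(1+\rho(A^{-1}V))$ (see \cite{var}), and here $\rho(A^{-1}V)\ge e^TVe/(2n\eta)$. So $\rho(U^{-1}V)\le1/2$ forces $e^TVe\le2n\eta$. For small $\eta$, not even one edge of the graph can be moved into $V$.

For a weak regular splitting whose iteration matrix $T$ has $\|T\|\le1/2$, every entry of $\eta U^{-1}=(I-T)\eta A^{-1}$ is at least $\frac1{2n}-\frac3{8n}>0$. Thus $U^{-1}$ is a full matrix. Nevertheless, on graphs of bounded degree, Theorem \ref{main} provides such a splitting with $\cost(U^{-1})\le n^{1+o(1)}$, uniformly in $\eta$.
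\end{ex}

\begin{remark}
The construction is deterministic, but it uses the inverses of $A$ and of its shifted submatrices to determine the constants of the program. Once they are known, the same program serves for all right-hand sides. Note also that the program evaluates $U^{-1}$. The non-negative matrix $U^{-1}V$ is applied in the form $I-U^{-1}A$, which involves subtractions.
\end{remark}

\section{Acceleration of proper splittings and multisplittings}

We now return to the rectangular system (\ref{system}). No sign pattern is assumed for $A$. We start instead from one proper weak regular splitting, whose spectral radius may be arbitrarily close to $1$. The link with Section 4 is that the program evaluating its iteration matrix is itself described by a sparse M-matrix.

\begin{thm}\label{rect}
Let $A=U-V$ be a proper weak regular splitting of a semimonotone matrix $A\in\R^{m\times n}$, and put
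\[
S=m+n+\cost(U^\dagger)+\cost(U^\dagger V).
\]
For every $0<\eps\le1/2$, there is a proper weak regular splitting $A=B-C$ with
\[
\rho(B^\dagger C)\le\eps\qquad\text{and}\qquad\cost(B^\dagger)\le S\,\Psi(S,\eps)^{O(1)} .
\]
\end{thm}

\begin{proof}
Put $H=U^\dagger V$. By Theorem \ref{bpthm}, $\rho(H)<1$. Hence $(I-H)^{-1}\ge0$, and $v=(I-H)^{-1}e$ satisfies $v>0$ and $Hv\le v$.

Take a shortest program for $H$, of length $h$. On input $x$, the vector $y\in\R^h$ of values created by its instructions satisfies
\[
y=L_0x+L_1y,\qquad Hx=Q_0x+Q_1y .
\]
All four matrices are non-negative, and $L_1$ is strictly lower triangular. Each row of $(L_0\ \ L_1)$ has at most two non-zero entries, and each row of $(Q_0\ \ Q_1)$ has at most one. Define
\[
\mathcal A=\begin{pmatrix}I-Q_0&-Q_1\\-L_0&I-L_1\end{pmatrix},\qquad
\Pi=\begin{pmatrix}I\\(I-L_1)^{-1}L_0\end{pmatrix},\qquad R=\begin{pmatrix}I&0\end{pmatrix}.
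\]
Then $\nnz(\mathcal A)\le2n+3h\le3S$ and $\mathcal A\Pi=R^T(I-H)$. The block $I-L_1$ and its Schur complement $I-H$ have non-negative inverses. By the block inversion formula, $\mathcal A$ is a nonsingular M-matrix. No instruction of a shortest program has the value zero for all inputs, so $\Pi\ge0$ has no zero row. Hence $\Pi v>0$ and $\mathcal A\Pi v\ge0$.

Theorem \ref{main} now gives a matrix $\mathcal Z\ge0$ of cost at most $S\,\Psi(S,\eps)^{O(1)}$ such that $\mathcal T=I-\mathcal Z\mathcal A\ge0$ and $\mathcal T\Pi v\le\eps\Pi v$. Put $Z=R\mathcal ZR^T$. Then
\[
T_0=I-Z(I-H)=R\mathcal T\Pi\ge0,\qquad T_0v\le\eps v .
\]

To obtain the correct range and null space, set $T=HT_0H$. Then $T\ge0$ and $Tv\le\eps v$, so $\rho(T)\le\eps$. Also $I-T=(I+H+HZH)(I-H)$. Since $U^\dagger=(I-H)A^\dagger$, the matrix
\[
X=(I+H+HZH)U^\dagger
\]
equals $(I-T)A^\dagger$. It is non-negative and has the required cost.

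Let $P=A^\dagger A$. As the given splitting is proper, $PH=HP=H$, and so $PT=TP=T$. Following the construction of induced splittings in \cite{gm}, put $B=A(I-T)^{-1}$ and $C=B-A$. Then $BX=AA^\dagger$ and $XB=P$ are symmetric, $BXB=B$ and $XBX=X$. Therefore $X=B^\dagger$. The identities $BB^\dagger=AA^\dagger$ and $B^\dagger B=A^\dagger A$ show that $A=B-C$ is proper. Finally,
\[
B^\dagger C=P-(I-T)P=T\ge0 .\qedhere
\]
\end{proof}

By (\ref{transpose}), the theorem also holds with type II in both the hypothesis and the conclusion, if $\cost(VU^\dagger)$ replaces $\cost(U^\dagger V)$ in $S$. Combining Theorems \ref{gmthm} and \ref{rect} gives the following result for multisplittings. It covers, in particular, every square matrix with a non-negative inverse.

\begin{cor}
Let $A\in\R^{m\times n}$ be semimonotone and of full column rank. Let $H$ and $G$ be given by (\ref{multi}) for a proper weak regular multisplitting of $A$, and put $S=m+n+\cost(G)+\cost(H)$. For every $0<\eps\le1/2$, there is a proper weak regular splitting $A=B-C$ with $\rho(B^\dagger C)\le\eps$ and $\cost(B^\dagger)\le S\,\Psi(S,\eps)^{O(1)}$.
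\end{cor}

\section{Conclusions}

Weak regularity does not force slow convergence. For any fixed $\eps$, every nonsingular M-matrix has a weak regular splitting with convergence factor at most $\eps$ and almost linear cost per step (Theorem \ref{main}). Multisplittings are central to the construction: their weights assign a shift to each row in the outer stage and a block to each row in the inner stage. For a semimonotone rectangular matrix, one proper weak regular splitting of small subtraction-free cost guarantees a rapidly convergent one of almost the same cost (Theorem \ref{rect}).

Three questions are left open. Can the factor $\Psi(s,\eps)^{O(1)}$ be replaced by a power of $\log(s/\eps)$? Can the splitting be constructed in almost linear time? Can it be made weak regular of both types at once, at the same cost?

\end{document}
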